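\documentclass[12pt, reqno]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand\abs[1]{\lvert#1\rvert}

\begin{document}

\title{The moments of the persistence landscape and what they determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average persistence landscape does not determine the law of a random persistence diagram. We ask how many moments of the landscape do. First, a sample of $N$ arbitrary persistence diagrams is determined, among all probability measures, by its moments of order at most $\lfloor \log_2 N\rfloor+1$, and this order is optimal. If the earliest births in the sample are distinct, then the mean and the covariance suffice for every $N$. Second, the moments of order at most $3n$ separate all probability measures on diagrams with at most $n$ bars. If the lengths of the bars have a positive lower bound, then the optimal order is exactly $2n$. It follows that a polynomial of fixed degree in the persistence landscape kernel, or in its Poisson-weighted version, is characteristic and universal on diagrams with at most $n$ bars in a bounded interval.
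\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The persistence landscape~\cite{B15} encodes a persistence diagram as a sequence of functions $\lambda_1,\lambda_2,\ldots$. The encoding is injective, but a statistical analysis usually retains only the average of many landscapes, and perhaps their covariance, which governs the central limit theorem~\cite{B15,CFLRW}. One would like to know how much of the data survives this step.

Bubenik~\cite[Section 5]{B20} showed that a good deal can survive. Under hypotheses of connectedness and arithmetic independence, he recovered a finite family of diagrams from its average landscape, and concluded that the landscape kernel is characteristic for the corresponding empirical measures. These hypotheses exclude diagrams that share an endpoint, as Vietoris--Rips diagrams in degree zero do. They are also imposed on both of the families being compared, and they leave out all laws with infinite support.

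We drop these hypotheses and ask instead how many \emph{moments}
\[
  \mathbb{E}\left[\lambda_{k_1}(t_1)\cdots\lambda_{k_j}(t_j)\right]
\]
are needed. For real random variables, singling out a law with $N$ atoms requires moments up to order $2N$, and no finite order separates all laws on an interval. Landscapes behave much better in both respects.

For samples, we show that a law with fewer than $2^d$ atoms is determined by its moments of order at most $d$ (Theorem~\ref{thm:sample}). The diagrams may have any number of bars and the competing law is arbitrary. For typical samples of any size, order two is enough (Theorem~\ref{thm:covariance}).

Our main result concerns arbitrary laws on diagrams with at most $n$ bars. If at most $s$ bars of each diagram are shorter than some fixed $\delta>0$, then the moments of order at most $2n+s$ separate these laws (Theorem~\ref{thm:law}). So order $3n$ always suffices, and order $2n$ suffices once the bars below a threshold have been discarded. The laws may be singular, and the bars may be repeated or have common endpoints.

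Both $2^d$ and $2n$ are optimal (Section~\ref{sec:lower}). When bars may be arbitrarily short, we do not determine where the optimal order lies between $2n$ and $3n$. As a consequence of these results, we obtain characteristic and universal kernels that are polynomials in the landscape kernel (Theorem~\ref{thm:kernel}).

\subsubsection*{Related work}

Universal kernels on compact sets of persistence diagrams have been obtained by exponentiating a kernel or a distance~\cite{KHNLB,UP} and from the full signature of a path~\cite{CNO}. These constructions use tensor features of all orders. For the counting measure of a diagram, it is classical that $n$ moment measures determine a point process with at most $n$ points~\cite[Section 5.4]{DVJ}. This does not carry over to the landscape, which is not linear in the counting measure. Indeed, Proposition~\ref{prop:hexagon} shows that $n$ moments of the landscape are too few.

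Theorem~\ref{thm:sample} is an analogue of a theorem of Kahle~\cite{Kahle}, by which a law with fewer than $2^d$ atoms on a product of finite sets is determined by its $d$-dimensional marginals. The halving argument in our proof is a standard one; see for example Wigderson and Yehudayoff~\cite{WY}. The new point is that landscapes behave like binary variables at the first place where they differ. The triangular family of tests in Section~\ref{sec:law} is in the spirit of the partial identification of~\cite{WY}, but it is indexed by a continuum, where triangularity alone does not give uniqueness. Lemma~\ref{lem:floor} is closely related to the algorithm of~\cite{BD} and to the graded persistence diagram~\cite{BBE}.

\subsubsection*{Outline of the paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:sample} treats finite samples, and Section~\ref{sec:law}, which is independent of it, treats general laws. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:kernel} translates the results into statements about kernels.

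\section{Background} \label{sec:background}

\subsection{Persistence diagrams}

We work in the following setting.

\begin{assumption}
A persistence diagram is a finite multiset of pairs $(a,b)$ with $0\le a<b<\infty$.
\end{assumption}

Any other common lower bound for the births would serve equally well. We call $(a,b)$ a \emph{bar} of length $b-a$, and identify it with $[a,b]$ when we speak of containment. Let $\cD$ be the set of diagrams, and let $\cD_n$ consist of those with at most $n$ bars. Listing the bars in lexicographic order identifies $\cD$ with a Borel subset of $\coprod_m \R^{2m}$, which makes it a standard Borel space. All of our measures are finite Borel measures, and they are positive unless they are called signed.

\subsection{Persistence landscapes and their critical points}

For $a<b$ let
\begin{equation} \label{eq:tent}
  f_{(a,b)}(t)=\max(0,\min(t-a,b-t))=(t-a)_+-2\left(t-\tfrac{a+b}{2}\right)_+ +(t-b)_+ .
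\end{equation}
For $k\in\N=\{1,2,\ldots\}$, let $\lambda_k(t)=\lambda_k^D(t)$ be the $k$th largest of the numbers $f_{(a,b)}(t)$ with $(a,b)\in D$, or $0$ if $k>\abs{D}$. If $r_D(I)$ is the number of bars of $D$ containing $I$, then for $h>0$,
\begin{equation} \label{eq:rank}
  \lambda_k^D(t)\ge h \iff r_D([t-h,t+h])\ge k .
\end{equation}
The landscape determines the diagram~\cite{B15,BBE}, and each $\lambda_k(t)$ is $1$-Lipschitz for the bottleneck distance~\cite[Theorem 13]{B15}.

Borrowing a term from~\cite{AN}, call $\varphi:\R\to[0,\infty)$ a \emph{landscape curve} if it is continuous, has compact support in $[0,\infty)$, and consists of finitely many affine pieces, each of which has slope $\pm1$ or is identically zero. A \emph{peak} is a point $t$ where the slope changes from $1$ to $-1$, and its \emph{height} is $\varphi(t)$. Each $\lambda^D_k$ is a landscape curve.

Let $Z=\N\times[0,\infty)$, ordered lexicographically. For $(k,t)\in Z$ let
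\[
  \kappa_D(k,t)=(\lambda^D_k)'(t+)-(\lambda^D_k)'(t-)\in\{0,\pm1,\pm2\},
\]
and let $C(D)=\{z\in Z \mid \kappa_D(z)\ne0\}$ be the set of \emph{critical points}. If $D=\{(a_i,b_i)\}$, then slopes can change only at the numbers $a_i$, $b_j$ and $(a_i+b_j)/2$. Hence
\begin{equation} \label{eq:B}
  \abs{C(D)}\le B_n:=n(n^2+2n) \quad\text{for } D\in\cD_n .
\end{equation}

\subsection{Moments}

Since $0\le\lambda_k(t)\le\abs{t}$, the following integrals always exist.

\begin{definition}
The \emph{moments of order $j$} of a signed measure $\mu$ on $\cD$ are the numbers
\[
  m_\mu(k_1,t_1,\ldots,k_j,t_j)=\int \lambda^D_{k_1}(t_1)\cdots\lambda^D_{k_j}(t_j)\,d\mu(D).
\]
The moment of order $0$ is $\mu(\cD)$. Say that $\mu$ is \emph{$d$-null} if its moments of orders $0,\ldots,d$ all vanish.
\end{definition}

For probability measures $P$ and $Q$, the difference $P-Q$ is $1$-null when the average landscapes agree, and $2$-null when the covariances agree as well.

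\section{Reconstruction of a sample from its moments} \label{sec:sample}

In this section we recover a finitely supported measure from a logarithmic number of moments.

\subsection{The average is not enough}

We begin with an example in which the endpoints are as generic as possible.

\begin{example}
Let $I$, $J$ and $L$ be bars with $L\subset I\cap J$, whose six endpoints are linearly independent over $\mathbb{Q}$. Consider the sample consisting of $\{I,L\}$ and $\{J\}$, and the sample consisting of $\{I\}$ and $\{J,L\}$. Both have the average landscape $(\frac12(f_I+f_J),\frac12 f_L,0,\ldots)$.
\end{example}

Both samples are arithmetically independent in the sense of~\cite{B20}, and in each diagram the intersection graph of the bars is connected. So the connectedness hypothesis of~\cite[Theorem 5.11]{B20} has to be strengthened to connectedness of the bipartite graph defined there. That graph does not join nested bars, and it is the one that the proof uses.

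\subsection{Splitting a sample}

The first lemma says that a landscape curve is not an average of other landscape curves.

\begin{lemma} \label{lem:extreme}
Let $Q$ be a measure on $\cD$, let $\varphi$ be a landscape curve, and let $0\le\tau\le\infty$. Suppose that $\int\lambda_k(t)\,dQ=Q(\cD)\varphi(t)$ for all $t\le\tau$. Then for $Q$-almost every diagram, $\lambda_k(t)=\varphi(t)$ for all $t\le\tau$.
\end{lemma}

\begin{proof}
Divide the range $0\le t\le\tau$ into finitely many intervals on which $\varphi$ is affine. If $\varphi$ has slope $\sigma=\pm1$ on $[u,v]$, then $(v-u)-\sigma(\lambda_k(v)-\lambda_k(u))$ is nonnegative and has integral zero. So for almost every diagram, the $1$-Lipschitz function $\lambda_k$ has slope $\sigma$ throughout $[u,v]$. If $\varphi$ vanishes on an interval, then for almost every diagram $\lambda_k$ vanishes at its rational points, and hence on all of it. Since $\lambda_k(0)=\varphi(0)=0$, the result follows.
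\end{proof}

Let $P$ be a measure supported on finitely many atoms $D_1,\ldots,D_N$, and suppose that the curves $\lambda_k^{D_i}$ are not all equal. Let $\tau$ be the largest number such that they agree on $(-\infty,\tau]$, and let $h$ be their common value at $\tau$. Only two slopes are possible immediately after $\tau$, namely $1$ and $-1$ if $h>0$, and $1$ and $0$ if $h=0$. Both occur. They divide the atoms into two nonempty classes, which we call the \emph{split at level $k$}.

\begin{lemma} \label{lem:split}
Let $P=P_0+P_1$ be the decomposition given by a split. Suppose that $Q$ is a measure and that $P-Q$ is $d$-null, where $d\ge2$. Then $Q=Q_0+Q_1$ for measures $Q_0$ and $Q_1$ such that $P_0-Q_0$ and $P_1-Q_1$ are $(d-1)$-null.
\end{lemma}

\begin{proof}
Choose $\eps>0$ so that each $\lambda_k^{D_i}$ is affine on $[\tau,\tau+\eps]$. Define a function on $\cD$ by
\[
  Y=\frac{\lambda_k(\tau+\eps)-h+\eps}{2\eps}\ \text{ if } h>0,
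  \qquad
  Y=\frac{\lambda_k(\tau+\eps)}{\eps}\ \text{ if } h=0 .
\]
Then $Y$ is $0$ on one class and $1$ on the other, so we may take $P_0=(1-Y)P$ and $P_1=YP$. By Lemma~\ref{lem:extreme}, $\lambda_k(\tau)=h$ holds $Q$-almost everywhere. As $\lambda_k$ is nonnegative and $1$-Lipschitz, $0\le Y\le1$ holds $Q$-almost everywhere. Thus $Q_0=(1-Y)Q$ and $Q_1=YQ$ are positive measures. Finally, $Y$ is an affine function of one landscape value, so multiplying a $d$-null measure by $Y$ or by $1-Y$ gives a $(d-1)$-null measure.
\end{proof}

\subsection{Reconstruction of samples}

Repeated splitting now isolates the atoms.

\begin{theorem} \label{thm:sample}
Let $P$ be a measure supported on $N$ diagrams, where $1\le N<2^d$. If $Q$ is any measure on $\cD$ with the same moments of order at most $d$, then $Q=P$.
\end{theorem}

\begin{proof}
We use induction on $N$, for all $d$ at once. If $N=1$, then $d\ge1$, and we apply Lemma~\ref{lem:extreme} with $\tau=\infty$ for each $k$. If $N\ge2$, then $d\ge2$ and there is a split at some level. Apply Lemma~\ref{lem:split}. One of the two classes, say that of $P_1$, has at most $N/2<2^{d-1}$ atoms, so $Q_1=P_1$ by induction. Then $P_0-Q_0=P-Q$ is $d$-null and $P_0$ has fewer than $N$ atoms. So $Q_0=P_0$ by induction.
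\end{proof}

For most samples, each split removes a single diagram.

\begin{theorem} \label{thm:covariance}
Let $P$ be a probability measure supported on finitely many nonempty diagrams. Suppose that either
\begin{enumerate}
\item their earliest births are distinct, or
\item all of their bars are born at $0$ and their longest bars are distinct.
\end{enumerate}
Then no other probability measure on $\cD$ has the same landscape mean and covariance.
\end{theorem}

\begin{proof}
As before, we allow arbitrary total mass and use induction on the number of atoms, starting from Lemma~\ref{lem:extreme}. One class of the split at level $1$ is a single diagram. In the first case it is the diagram with the earliest birth, and in the second it is the diagram whose longest bar is shortest. Let $P_1$ correspond to this class. Lemma~\ref{lem:split} with $d=2$ and Lemma~\ref{lem:extreme} give $Q_1=P_1$. Then $P_0-Q_0$ is $2$-null, and $P_0$ satisfies the same hypothesis.
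\end{proof}

The first condition holds almost surely for independent samples from any law on nonempty diagrams under which the earliest birth has no atoms. The second is its counterpart for reduced homology in degree zero.

\section{Reconstruction of a law from its moments} \label{sec:law}

In this section we consider arbitrary signed measures on $\cD_n$, for a fixed $n\ge1$. We describe each diagram by at most $2n$ events, and use them to build a polynomial test that does not vanish at that diagram. If the test is also nonzero at a second diagram, then we may pass to the test of the second diagram, and so on. We show that this process must stop, whereas a nonzero measure with vanishing moments would allow it to continue forever.

For a fixed number of bars, the objects attached to diagrams below are semialgebraic in the endpoints, and hence Borel. We also use the following consequence of the Lusin--Novikov theorem~\cite[Theorem 18.10]{Kechris}: summing a Borel function over the fibers of a finite-to-one Borel map of standard Borel spaces gives a Borel function.

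\subsection{Moments of critical points}

We first differentiate the moments.

\begin{lemma} \label{lem:kinks}
Let $\mu$ be a $d$-null signed measure on $\cD_n$, let $0\le j\le d$, and let $H$ be a bounded Borel function on $Z^j$. Then
\[
  \int\sum_{z_1,\ldots,z_j\in Z}H(z_1,\ldots,z_j)\,\kappa_D(z_1)\cdots\kappa_D(z_j)\,d\mu(D)=0 .
\]
\end{lemma}

\begin{proof}
Fix the levels $k_1,\ldots,k_j\le n$ of $z_1,\ldots,z_j$. By~\eqref{eq:B}, the corresponding part of the left side is the integral of $H$ against a finite signed measure on $\R^j$. For $\psi\in C_c^\infty(\R)$ we have $\sum_t\psi(t)\kappa_D(k,t)=\int\psi''\lambda_k^D$. So by Fubini's theorem this measure annihilates every product $\psi_1(t_1)\cdots\psi_j(t_j)$ of such functions. It is therefore zero.
\end{proof}

\subsection{Floors and free peaks}

A landscape with $n$ bars may have on the order of $n^2$ peaks. If we read $\lambda_1,\lambda_2,\ldots$ in order, then all but at most $n$ of them can be predicted.

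Given $D$, define multisets of intervals $G_0\subset G_1\subset\cdots$ as follows. Let $G_0=\emptyset$. Given $G_{k-1}$, call $g_k=\lambda_k^{G_{k-1}}$ the $k$th \emph{floor} of $D$. Say that a peak $t$ of $\lambda_k^D$, of height $h$, is \emph{free} if $h>g_k(t)$. Form $G_k$ by adding to $G_{k-1}$ one bar $(t-h,t+h)$ for each free peak of $\lambda_k^D$. By construction, $g_k$ depends only on $\lambda_1^D,\ldots,\lambda_{k-1}^D$.

\begin{lemma} \label{lem:floor}
For every $k$, $G_k$ is a submultiset of $D$, and its first $k$ landscape functions are those of $D$. In particular, $g_k\le\lambda_k^D$, and the free peaks at all levels together correspond injectively to bars of $D$, with a peak of height $h$ corresponding to a bar of length $2h$.
\end{lemma}

\begin{proof}
Assume the statement for $G=G_{k-1}$. By~\eqref{eq:rank}, on intervals of positive length,
\begin{equation} \label{eq:truncated}
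  \min(r_G,k-1)=\min(r_D,k-1).
\end{equation}
Let $t$ be a free peak of $\lambda_k^D$ of height $h$, and let $I=[t-h,t+h]$. Then $r_G(I)<k\le r_D(I)$, so some bar $J$ of the multiset $D\setminus G$ contains $I$. Suppose that $J\ne I$. Then for small $\eps>0$, $J$ contains an interval $I'$ obtained by extending $I$ by $2\eps$ at one end. Since $t$ is a peak, $\lambda_k^D(t\pm\eps)<h+\eps$, and so $r_D(I')\le k-1$. Now~\eqref{eq:truncated} gives $r_G(I')\ge r_D(I')$, which contradicts $J\supset I'$. Thus $I\in D\setminus G$. Distinct peaks give distinct intervals, so $G_k\subset D$.

At a free peak, \eqref{eq:truncated} gives $r_G(I)=k-1$, and so $r_{G_k}(I)\ge k$. At any other peak, the corresponding interval already has $r_G(I)\ge k$. So $\lambda_k^{G_k}\ge\lambda_k^D$ at each peak of $\lambda_k^D$. The same then holds everywhere, because $\lambda_k^{G_k}$ is nonnegative and $1$-Lipschitz. Since $G\subset G_k\subset D$, the first $k$ landscape functions of $G_k$ and $D$ agree.
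\end{proof}

\subsection{Events}

Fix $D$ and $k$, and write $\varphi=\lambda_k^D$ and $g=g_k$.

\begin{definition}
A \emph{climb} of $\varphi$ is a maximal open interval on which $\varphi>g$ and $\varphi$ has slope $1$. An \emph{event} of $D$ is a point $(k,t)\in Z$ such that $t$ is an endpoint of a climb of $\lambda_k^D$. Let $E(D)$ be the set of events.
\end{definition}

Along a climb, $\varphi-g$ is nondecreasing. So each climb ends at a free peak, and no two climbs of $\varphi$ share an endpoint. By Lemma~\ref{lem:floor}, $\abs{E(D)}\le2\abs{D}$. For $D\in\cD_n$, list the events in increasing order as $z_1(D),\ldots,z_{2n}(D)$, filling any unused places with a symbol $\infty$ that exceeds every point of $Z$.

Define the \emph{predicted slope} at $(k,t)$ to be
\[
  p=\begin{cases}
    \varphi'(t-) & \text{if } \varphi(t)>g(t),\\
    g'(t+) & \text{if } \varphi(t)=g(t).
  \end{cases}
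\]
That is, we predict that the curve goes straight when it is above the floor and follows the floor otherwise. Let $c_D(k,t)=p-\varphi'(t-)$ be the predicted change in slope.

\begin{lemma} \label{lem:event}
A point $z\in Z$ is an event of $D$ if and only if $\kappa_D(z)\ne c_D(z)$.
\end{lemma}

\begin{proof}
Let $z=(k,t)$. The condition says that $\varphi'(t+)\ne p$. If $\varphi(t)>g(t)$, then the slopes of $\varphi$ near $t$ are $\pm1$, and a climb starts or ends at $t$ exactly when the slope changes. If $\varphi(t)=g(t)$, then no climb ends at $t$. In this case $\varphi'(t+)\ne g'(t+)$ exactly when $\varphi>g$ just after $t$. This forces $\varphi'(t+)=1$, so it happens exactly when a climb starts at $t$.
\end{proof}

Say that $D$ and $D'$ \emph{agree up to} $(k,t)$ if $\lambda_j^D=\lambda_j^{D'}$ for $j<k$ and $\lambda_k^D=\lambda_k^{D'}$ on $(-\infty,t]$. They then have the same $k$th floor, and $c_D(k,t)=c_{D'}(k,t)$.

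\begin{lemma} \label{lem:past}
If $D$ and $D'$ have the same events strictly before $z$, then they agree up to $z$, and so $c_D(z)=c_{D'}(z)$. If $E(D)=E(D')$, then $D=D'$.
\end{lemma}

\begin{proof}
Suppose that $D\ne D'$, and let $y$ be the last point up to which they agree. At $y$ the two curves have the same height and the same predicted slope, but different right slopes. At a given height only two right slopes are possible, and the predicted slope is one of them. So by Lemma~\ref{lem:event}, $y$ is an event of exactly one of the two diagrams. Both claims follow.
\end{proof}

An event may occur at a place where a change in slope was already predicted. The next lemma shows that such events carry only a bounded amount of information. Let
\[
  A(D)=\{z\in E(D)\mid c_D(z)=0\}.
\]

\begin{lemma} \label{lem:fibers}
For any set $A$, at most $(2n+B_n+2)^{2n}$ diagrams $D\in\cD_n$ have $A(D)=A$.
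\end{lemma}

\begin{proof}
We may assume that $\abs{A}\le2n$. Fix the values of $z_1(D),\ldots,z_{j-1}(D)$. Then $z_j(D)$ is $\infty$, or lies in $A$, or is a point at which $c_D\ne0$. Let $y_1<\cdots<y_m$ be values of the third kind, attained by $D_1,\ldots,D_m$. For $l<m$, the diagrams $D_l$ and $D_m$ have the same events before $y_l$, and $y_l$ is not an event of $D_m$. By Lemmas~\ref{lem:event} and~\ref{lem:past},
\[
  \kappa_{D_m}(y_l)=c_{D_m}(y_l)=c_{D_l}(y_l)\ne0 .
\]
So $m-1\le B_n$, and there are at most $2n+B_n+2$ choices for $z_j(D)$. The list of events determines $D$.
\end{proof}

\subsection{Tests} \label{sec:tests}

Fix $\delta>0$. Let $R(D)$ be the set of critical points of $D$ of the form $(k,u+h)$, where $u$ is a free peak of $\lambda_k^D$ of height $h<\delta/2$. By Lemma~\ref{lem:floor}, $\abs{R(D)}$ is at most the number of bars of $D$ shorter than $\delta$.

\begin{definition}
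The \emph{test} of $D$ is the function of $D'$ given by
\[
  F(D,D')=\prod_{z\in E(D)}\bigl(\kappa_{D'}(z)-c_D(z)\bigr)\prod_{z\in R(D)}\kappa_{D'}(z).
\]
Write $D\to D'$ if $D\ne D'$ and $F(D,D')\ne0$.
\end{definition}

By Lemma~\ref{lem:event}, $F(D,D)$ is a nonzero integer. If $F(D,D')\ne0$, then $A(D)\subset C(D')$. So by~\eqref{eq:B} and Lemma~\ref{lem:fibers},
\begin{equation} \label{eq:bounded}
  \sup_{D'\in\cD_n}\#\{D\in\cD_n\mid F(D,D')\ne0\}<\infty .
\end{equation}

Without the second product in $F$ we would have $\{(0,1)\}\to\{(0,\frac12)\}\to\{(0,\frac14)\}\to\cdots$. With it, we have the following.

\begin{proposition} \label{prop:chain}
There is no infinite sequence $D_0\to D_1\to D_2\to\cdots$ in $\cD_n$.
\end{proposition}

\begin{proof}
First suppose that $D\to D'$, and let $y$ be the least point that is an event of exactly one of them. If $y$ were an event of $D$, then Lemmas~\ref{lem:event} and~\ref{lem:past} would give $\kappa_{D'}(y)=c_{D'}(y)=c_D(y)$, and so $F(D,D')=0$. Thus $y$ is an event of $D'$. In other words, the list $(z_1,\ldots,z_{2n})$ strictly decreases in lexicographic order along each arrow.

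Now suppose that there is an infinite sequence. Let $j$ be the least index for which $z_j(D_i)$ is not eventually constant. After discarding finitely many terms, $z_1(D_i),\ldots,z_{j-1}(D_i)$ are constant and $z_j(D_i)$ is nonincreasing. After discarding finitely many more, $z_j(D_i)=(k,t_i)$ for a fixed $k$. The $t_i$ decrease to some $\tau\ge0$, with $t_i>\tau$ for all $i$. By Lemma~\ref{lem:past}, all of the $D_i$ agree up to $(k,\tau)$. So the curves $\varphi_i=\lambda_k^{D_i}$ have a common floor $g$ and a common value $h$ at $\tau$.

Choose $0<\eta<\delta/2$ so that $g$ is affine on $[\tau,\tau+\eta]$, and so that $2\eta<h-g(\tau)$ if $h>g(\tau)$. Let $W=\{k\}\times(\tau,\tau+\eta)$. We claim that
\begin{equation} \label{eq:claim}
  z\in W \text{ and } c_{D_i}(z)\ne0 \quad\Longrightarrow\quad z\in R(D_i).
\end{equation}
Let $z=(k,t)$ be such a point. By the definition of $c_{D_i}$, we have $\varphi_i(t)=g(t)$ and $\varphi_i'(t-)\ne g'(t)$. Since $\varphi_i\ge g$, it follows that $\varphi_i'(t-)<g'(t)$ and that $\varphi_i>g$ just before $t$. As $\varphi_i-g$ is $2$-Lipschitz and vanishes at $t$, the choice of $\eta$ forces $h=g(\tau)$. The slope of $g$ is not $-1$, because it exceeds $\varphi_i'(t-)$. It is not $1$, because then $\varphi_i-g$ would be nonincreasing on $[\tau,t]$, and hence zero there. So $g=0$ on $[\tau,\tau+\eta]$ and $h=0$. Thus $\varphi_i$ descends to $0$ at $t$ from a peak $u\in(\tau,t)$. This peak is free, its height is $t-u<\delta/2$, and $z$ is a critical point. This proves~\eqref{eq:claim}.

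Let $z\in C(D_i)\cap W$. If $c_{D_i}(z)=0$, then $z$ is an event of $D_i$. Otherwise $z\in R(D_i)$. In both cases $\kappa_{D_{i+1}}(z)$ is a factor of $F(D_i,D_{i+1})$, and so it is nonzero. Hence
\[
  C(D_i)\cap W\subset C(D_{i+1})\cap W .
\]
Moreover, every event of $D_i$ in $W$ is a critical point, by Lemma~\ref{lem:event} if $c_{D_i}$ vanishes there and by~\eqref{eq:claim} if it does not. So $C(D_i)$ contains all of the points $(k,t_l)\in W$ with $l\le i$. The number of these points tends to infinity with $i$, which contradicts~\eqref{eq:B}.
\end{proof}

\subsection{Reconstruction of laws}

We can now prove our main result.

\begin{theorem} \label{thm:law}
Let $\delta>0$ and $0\le s\le n$. Let $\cX$ be the set of diagrams with at most $n$ bars, of which at most $s$ are shorter than $\delta$. Then every $(2n+s)$-null signed measure on $\cX$ is zero.
\end{theorem}

\begin{proof}
Let $d=2n+s$ and let $\mu$ be a $d$-null signed measure on $\cX$. We first show that for each bounded Borel function $\theta$ on $\cX$,
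\begin{equation} \label{eq:identity}
  \int\sum_{D\in\cX}\theta(D)F(D,D')\,d\mu(D')=0 .
\end{equation}
Expanding the first product in $F$ gives
\[
  \theta(D)F(D,D')=\sum_{A(D)\subset S\subset E(D)}
  \Bigl[\theta(D)\prod_{z\in E(D)\setminus S}(-c_D(z))\Bigr]
  \prod_{z\in S}\kappa_{D'}(z)\prod_{z\in R(D)}\kappa_{D'}(z).
\]
To each pair $(D,S)$ assign the tuple that lists $S$ in increasing order and then $R(D)$ in increasing order. Its length $j$ is at most $d$. The set $A(D)$ is among the entries of this tuple, so by Lemma~\ref{lem:fibers} the number of pairs with a given tuple is bounded in terms of $n$. Summing the coefficients in square brackets over these pairs defines a bounded Borel function $H_j$ on $Z^j$, which does not depend on $D'$. Applying Lemma~\ref{lem:kinks} to $H_0,\ldots,H_d$ and adding gives~\eqref{eq:identity}.

Next define a positive measure $\pi$ on $\cX\times\cX$ by
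\[
  \pi(U)=\int\#\{D\in\cX\mid D\to D' \text{ and } (D,D')\in U\}\,d\abs{\mu}(D').
\]
It is finite by~\eqref{eq:bounded}, and it is concentrated on the pairs with $D\to D'$. Let $\pi_1$ and $\pi_2$ be its marginals. By construction, $\pi_2\ll\abs{\mu}$. For a Borel set $V\subset\cX$, take $\theta(D)=1_V(D)/F(D,D)$ in~\eqref{eq:identity} and separate the term $D=D'$. This gives
\[
  \mu(V)=-\int\sum_{D\in V,\ D\to D'}\frac{F(D,D')}{F(D,D)}\,d\mu(D').
\]
Since $\abs{F(D,D')}\le4^d$ and $\abs{F(D,D)}\ge1$, we have $\abs{\mu(V)}\le4^d\pi_1(V)$. Therefore
\[
  \pi_2\ll\abs{\mu}\ll\pi_1 .
\]

Suppose that $\mu\ne0$. Then $\pi_1\ne0$. As $\cX$ is standard Borel, we may write $\pi(dD,dD')=\pi_1(dD)M(D,dD')$ for a Markov kernel $M$. Let $X_0,X_1,\ldots$ be the Markov chain with kernel $M$ and initial law $\pi_1/\pi_1(\cX)$. If the law of $X_i$ is absolutely continuous with respect to $\pi_1$, then the law of $(X_i,X_{i+1})$ is absolutely continuous with respect to $\pi$. So $X_i\to X_{i+1}$ almost surely, and the law of $X_{i+1}$ is absolutely continuous with respect to $\pi_2$, and hence with respect to $\pi_1$. By induction, $X_0\to X_1\to\cdots$ almost surely. This contradicts Proposition~\ref{prop:chain}.
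\end{proof}

The cases $s=n$ and $s=0$ give the following.

\begin{corollary} \label{cor:law}
Two probability measures on $\cD_n$ with the same moments of order at most $3n$ are equal. Order $2n$ suffices if, for some $\delta>0$, all bars have length at least $\delta$ almost surely under both measures. In particular, it suffices if both measures have finite support.
\end{corollary}

For example, the Vietoris--Rips or \v{C}ech diagram of $m$ random points in degree $q\ge1$ has at most $\binom{m}{q+1}$ bars. So the laws of such diagrams are separated by the moments up to a fixed order, whatever the joint distribution of the points.

\section{Lower bounds for the order} \label{sec:lower}

In this section we show that the bounds $2^d$ and $2n$ cannot be improved. Both constructions use the fact that if the bars are nested, $I_1\supset I_2\supset\cdots$, then $\lambda_k=f_{I_k}$. The first is the usual parity example.

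\begin{proposition} \label{prop:parity}
There are two disjoint samples of $2^d$ diagrams whose empirical measures have the same moments of order at most $d$.
\end{proposition}

\begin{proof}
For $x\in\{0,1\}^{d+1}$ let $D_x=\{(0,2i+x_i)\}_{i=1}^{d+1}$. Each landscape function of $D_x$ depends on at most one coordinate of $x$. So a product of at most $d$ landscape values is unchanged by flipping some coordinate. It therefore has the same average over the $x$ with even sum as over the $x$ with odd sum.
\end{proof}

\begin{proposition} \label{prop:hexagon}
Let $0<\delta<T$. There are two distinct empirical measures with the same moments of order at most $2n-1$, both supported on diagrams with exactly $n$ bars, which lie in $[0,T]$ and have length at least $\delta$.
\end{proposition}

\begin{proof}
Let $\rho$ be the signed measure on $\R^2$ with mass $1$ at $(0,1)$, $(1,2)$ and $(2,0)$, and mass $-1$ at $(1,0)$, $(2,1)$ and $(0,2)$. It annihilates every function of $x$ alone, of $y$ alone, or of $x+y$ alone. Choose $0<a_1<\cdots<a_n<b_n<\cdots<b_1<T$ with $b_n-a_n>\delta$. For small $\eps>0$ and $x_i,y_i\in\{0,1,2\}$, the bars $I_i=(a_i+\eps x_i,b_i+\eps y_i)$ are strictly nested, lie in $[0,T]$, and have length at least $\delta$. By~\eqref{eq:tent}, $\rho$ annihilates the function $(x_i,y_i)\mapsto f_{I_i}(t)$ for each $t$.

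Let $\mu$ be the image of $\rho^{\otimes n}$ under the injective map $(x_i,y_i)_{i=1}^n\mapsto\{I_1,\ldots,I_n\}$. In a product of at most $2n-1$ landscape values, some level $k\le n$ occurs at most once, and integrating over $(x_k,y_k)$ gives zero. So $\mu$ is $(2n-1)$-null. Its positive and negative parts, after normalization, are the required measures.
\end{proof}

We do not know whether order $2n$ suffices when the bars may be arbitrarily short. It does for $n=1$ and bars in $[0,T]$. To see this, let $\mu$ be $2$-null and let $\nu$ be its restriction to the nonempty diagrams. Lemma~\ref{lem:kinks}, applied to pairs $z_1<z_2$, gives $\nu=2\alpha_*\nu+2\beta_*\nu$, where $\alpha$ and $\beta$ send a bar to its left and right halves. Hence $\int(b-a)^3\,d\abs{\nu}\le\frac12\int(b-a)^3\,d\abs{\nu}$. So $\nu=0$, and then $\mu=0$ because its total mass is zero.

\section{Polynomial persistence landscape kernels} \label{sec:kernel}

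In this section we express our results in terms of kernels. A kernel $K$ is \emph{characteristic} for a set of probability measures if the mean embedding $\mu\mapsto\int K(\cdot,D)\,d\mu(D)$ is injective on that set. A continuous kernel on a compact metric space is \emph{universal} if its reproducing kernel Hilbert space is uniformly dense in the continuous functions. By the Hahn--Banach and Riesz theorems, this holds exactly when no nonzero signed measure has mean embedding zero.

For a bounded sequence of weights $w_k>0$ and an integer $d\ge1$, let
\[
  K_w(D,D')=\sum_{k=1}^\infty w_k\int\lambda_k^D(t)\lambda_k^{D'}(t)\,dt
  \quad\text{and}\quad
  K_{w,d}=(1+K_w)^d .
\]
The weights $w_k=1$ give the persistence landscape kernel, and Poisson weights give the kernels introduced in~\cite[Section 3]{B20}.

For $0\le\delta<T$, let $\cD_n(\delta,T)$ be the set of diagrams with at most $n$ bars, all of which lie in $[0,T]$ and have length at least $\delta$. With the bottleneck distance this space is compact, being a finite union of continuous images of powers of a closed triangle. Its Borel sets are those of Section~\ref{sec:background}, since a Borel bijection of standard Borel spaces is an isomorphism. By stability, $K_{w,d}$ is continuous on it.

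\begin{theorem} \label{thm:kernel}
Let $0<\delta<T$.
\begin{enumerate}
\item The kernel $K_{w,d}$ is characteristic for the empirical measures of at most $N$ diagrams if and only if $N<2^d$.
\item On $\cD_n(\delta,T)$, it is universal if $d\ge2n$, and is not characteristic if $d<2n$.
\item On $\cD_n(0,T)$, it is universal if $d\ge3n$, and is not characteristic if $d<2n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be a signed measure that has finite support or is concentrated on $\cD_n(0,T)$. By the binomial theorem and Fubini's theorem, the squared norm of its mean embedding is
\[
  \iint K_{w,d}\,d\mu\,d\mu=\sum_{j=0}^d\binom{d}{j}\sum_{k_1,\ldots,k_j}w_{k_1}\cdots w_{k_j}
  \int_{\R^j}m_\mu(k_1,t_1,\ldots,k_j,t_j)^2\,dt .
\]
The moments are continuous in $(t_1,\ldots,t_j)$, so this vanishes if and only if $\mu$ is $d$-null. The first statement now follows from Theorem~\ref{thm:sample} and Proposition~\ref{prop:parity}. The other two follow from Theorem~\ref{thm:law} and Proposition~\ref{prop:hexagon}.
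\end{proof}

The Stone--Weierstrass theorem approximates a continuous function of diagrams by polynomials in the values $\lambda_k(t)$, with no control on the degree. Applying the Hahn--Banach and Riesz theorems directly to Theorem~\ref{thm:law} and Proposition~\ref{prop:hexagon}, we find that the degree need not depend on the function or on the accuracy.

\begin{corollary}
Every continuous function on $\cD_n(0,T)$ is a uniform limit of polynomials of degree at most $3n$ in the landscape values. On $\cD_n(\delta,T)$, with $0<\delta<T$, the least degree with this property is $2n$.
\end{corollary}

\end{document}
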